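# Nearly tight oracle bounds for variational-like inclusions and contractions in finite-dimensional normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $\log^2 n$, the worst-case number of operator evaluations needed to solve a strongly $\eta$-monotone inclusion in $\mathbb R^n$ with a known kernel $\eta$, when the condition number and the inverse accuracy are at least polynomially large and the former is polynomially bounded in the latter. We first give an algorithm that reaches accuracy $\varepsilon$ with $O(n^2\log(\kappa/\varepsilon))$ evaluations, where $\kappa$ is the condition number and the solution lies in the unit ball. It applies to Lipschitz operators with possibly discontinuous kernels, and to everywhere defined surjective multi-valued operators of linear growth with Lipschitz kernels. The same method finds an $\varepsilon$-fixed point of a nonexpansive self-map of a compact convex subset of the unit ball, in any norm, with $O(n^2\log(2/\varepsilon))$ evaluations. Our main result is that the quadratic dependence on $n$ is necessary. For all large $n$ we construct a norm and a Lipschitz kernel for which every randomized algorithm needs $\Omega(n^2\log(1/\varepsilon)/\log^2 n)$ evaluations when $\varepsilon\le n^{-100}$, even for polynomially conditioned problems. For ordinary monotone operators and for Euclidean contractions the dependence on $n$ is linear. Only evaluations are counted, not arithmetic operations.

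*2020 Mathematics Subject Classification.* 47H05; 47H09; 47J22; 47J25; 68Q17.

*Keywords.* Variational-like inclusion, general $(H,\eta)$-monotone operator, contraction, oracle complexity, centerpoint.

## 1. Introduction

Variational-like problems grew out of Hanson's work on invexity [9]. Parida et al. [17] and Yang and Chen [21] replaced the difference $x-y$ in a variational inequality by a kernel $\eta(x,y)$. The corresponding operator theory was developed through $\eta$-proximal mappings [5, 15], maximal $\eta$-monotone operators [12] and $(H,\eta)$-monotone operators [6]. Balooee, Postolache and Yao [1] studied a system of inclusions governed by such operators. They rewrote it as a fixed point problem and proved convergence under a condition that makes the fixed point map contractive. They also showed that the $C_n$-$\eta$-monotone mappings of [8] reduce to strongly $\eta$-monotone ones.

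That work suggests two questions. Its algorithm presupposes that the proximal mapping can be computed, and its rate deteriorates as the contraction factor approaches one. How much information about the operator is really needed to solve these problems? Further, one generalization of monotonicity turned out to be a change of notation. Does the kernel $\eta$ itself make an inclusion harder?

For $\eta(x,y)=x-y$ in $\mathbb R^n$, cutting plane methods reach accuracy $\varepsilon$ with $O(n\log(\kappa/\varepsilon))$ evaluations, where $\kappa$ is the condition number; see [16]. Huang, Khachiyan and Sikorski [13] proved the corresponding bound for Euclidean contractions. Other norms were treated much later. Chen, Li and Yannakakis [4] obtained a polynomial bound for $\ell_\infty$, which is $O(n\log(1/\varepsilon))$ in the final version of their paper. Haslebacher, Lill, Schnider and Weber [10] obtained a bound quadratic in $n$ for every $\ell_p$ by means of a centerpoint theorem. The lower bounds for contractions known to us are at most linear in $n$; see, for example, [2]. They do not decide whether the second factor $n$ is ever needed.

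We show that it is needed, up to logarithms, and that it always suffices.

* **Upper bounds.** Under Assumption 3.1, a strongly $\eta$-monotone inclusion can be solved with $O(n^2\log(\kappa/\varepsilon))$ evaluations (Theorem 3.5). In every norm, a nonexpansive self-map of a compact convex subset of the unit ball needs $O(n^2\log(2/\varepsilon))$ evaluations (Theorem 3.6).
* **Lower bounds.** For all large $n$ there is a norm in which contractions with factor $1-n^{-20}$ need $\Omega(n^2\log(1/\varepsilon)/\log^2n)$ evaluations for $\varepsilon\le n^{-100}$ (Theorem 4.6). The same holds for Lipschitz, strongly $\eta$-monotone operators with one fixed Lipschitz kernel and polynomial condition number (Theorem 4.7). Both bounds allow randomization.

The upper bounds follow the centerpoint strategy of [4, 10], which also appears in Riemannian optimization [19]. For norms, the centerpoint statement we use is Greenberg's theorem on majority voting [7]. The main contribution is the lower bound. It borrows three familiar devices: a maximum that discloses one coordinate per query [16], a chain whose links are discovered in order [3], and the nesting of scaled copies [11]. The new element is a norm in which about $n/\log n$ links can share one block of about $n/2$ coordinates, while each link forces a fresh search of that block.

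Section 2 contains the definitions and three lemmas. Section 3 presents the algorithm and its analysis. Section 4 proves the lower bounds. Section 5 discusses consequences for generalized monotone mappings and lists what remains open.

## 2. Preliminaries and Basic Results

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $B$ for the closed Euclidean unit ball, $\mathbf 1$ for the all-ones vector, and $t_+=\max\{t,0\}$. Logarithms are natural.

**Definition 2.1.** Let $\eta:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$. An operator $M:\mathbb R^n\rightrightarrows\mathbb R^n$ is *$\theta$-strongly $\eta$-monotone*, where $\theta>0$, if
$$\langle u-v,\eta(x,y)\rangle\ge\theta|x-y|^2\qquad\text{for all }u\in M(x),\ v\in M(y).$$
It is *$\eta$-monotone* if this holds with $\theta=0$. Given $H:\mathbb R^n\to\mathbb R^n$, an $\eta$-monotone operator $M$ is *general $(H,\eta)$-monotone* if $H+tM$ is onto for every $t>0$.

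**Definition 2.2.** An *algorithm* knows the dimension, the kernel or norm, the domain, the constants of the problem and the required accuracy. It accesses the operator only by adaptive *queries*. A query at $x$ returns the exact value at $x$, or an arbitrary element of that value if the operator is multi-valued. All other computation is free. A randomized algorithm *solves* a class of problems with $Q$ queries if, on each instance, it makes at most $Q$ queries and succeeds with probability at least $1/2$.

For a nonempty finite set $Y$, call $S\subseteq Y$ *large* if $\#(Y\setminus S)<\#Y/(n+1)$. The next lemma combines Rado's centerpoint argument [18] with Kakutani's theorem [14]; compare [7, 10].

**Lemma 2.3.** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex. For $y\in Y$, let $\Gamma_y:K\rightrightarrows\mathbb R^n$ have nonempty values and compact graph. Then there are $x\in K$ and $z\in\mathbb R^n$ such that $\langle z,x'-x\rangle\ge0$ for all $x'\in K$, and*
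$$z\in\operatorname{conv}\bigcup_{y\in S}\Gamma_y(x)\quad\text{for every large }S\subseteq Y.$$

*Proof.* Let $Z(x)$ be the intersection of these convex hulls. Any $n+1$ large sets have a common element, so $Z(x)\ne\emptyset$ by Helly's theorem. The values of $Z$ are convex, and its graph is compact by Carathéodory's theorem. Let $P_K$ be the Euclidean projection onto $K$. By Kakutani's theorem, the map $(x,z)\mapsto\{P_K(x-z)\}\times Z(x)$ has a fixed point in the product of $K$ with a sufficiently large ball. This point has the required properties. □

**Lemma 2.4.** *Let $w>0$ and let $\Pi$ be the Euclidean projection of $\mathbb R^m$ onto $\{q\ge0:\sum_iq_i=w\}$.*

(i) *We have $\Pi(y)_i=(y_i-\ell)_+$, where $\ell$ is the unique number for which these entries sum to $w$. In particular, $\ell\ge\max_iy_i-w$.*

(ii) *For all $p,\bar p,c,\bar c\in\mathbb R^m$,*
$$\big|\big(p-\Pi(p-c)\big)-\big(\bar p-\Pi(\bar p-\bar c)\big)\big|^2\le|p-\bar p|^2+|c-\bar c|^2 .$$

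*Proof.* Part (i) is the optimality condition for the projection. For (ii), denote the differences of the two values of $p$, $c$ and $q=\Pi(p-c)$ by $\Delta p$, $\Delta c$ and $\Delta q$. Firm nonexpansiveness gives $\langle\Delta q,\Delta p-\Delta c\rangle\ge|\Delta q|^2$. Hence
$$|\Delta p-\Delta q|^2\le|\Delta p|^2-2\langle\Delta q,\Delta c\rangle-|\Delta q|^2\le|\Delta p|^2+|\Delta c|^2.\qquad\square$$

**Lemma 2.5.** *In any normed space and for $0<\delta<1$, the map $\Phi(x)=(1-\delta-\delta\|x\|)_+\,x$ is $(1-\delta)$-Lipschitz.*

*Proof.* Write $\Phi(x)=a(x)x$ and suppose $\|y\|\le\|x\|$. If $a(y)=0$, both images vanish. Otherwise,
$$\|\Phi(x)-\Phi(y)\|\le a(x)\|x-y\|+(a(y)-a(x))\|y\|\le\big(a(y)+\delta\|y\|\big)\|x-y\|,$$
and $a(y)+\delta\|y\|=1-\delta$. □

## 3. Formulation, Algorithm and Convergence Analysis

We consider the problem of finding $x^*\in\mathbb R^n$ such that
$$0\in M(x^*).\tag{1}$$

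**Assumption 3.1.** The kernel satisfies $|\eta(x,y)|\le\tau|x-y|$. The operator $M$ is $\theta$-strongly $\eta$-monotone, is onto, has nonempty values, and satisfies $|v|\le L(1+|x|)$ for $v\in M(x)$. Its zero $x^*$ lies in $B$. In addition, one of the following holds:

(a) $M$ is single-valued and $L$-Lipschitz;

(b) $\eta$ is continuous, and is $\tau$-Lipschitz in its second argument.

The first inequality is what [1] calls Lipschitz continuity of $\eta$. In case (a) the kernel need not be continuous. Strong $\eta$-monotonicity shows that $M^{-1}$ is single-valued and $(\tau/\theta)$-Lipschitz. In case (a), surjectivity is therefore automatic by invariance of domain, and the growth bound follows from $x^*\in B$.

For $0<\varepsilon<1$ put
$$\kappa=2+\frac{2L\tau}{\theta},\qquad\rho=\frac{\varepsilon^2}{128\kappa},\qquad r=\frac{\rho^2}{9\kappa}.$$
To each $y\in B$ we attach a continuous vector field $e_y$, which does not depend on $M$. In case (b), let $e_y(x)=\eta(x,y)/\theta$. In case (a), take a locally finite continuous partition of unity $(\chi_a)$ on $\mathbb R^n$, with $\chi_a$ supported within distance $r$ of the point $a$, and let $e_y(x)=\theta^{-1}\sum_a\chi_a(x)\eta(a,y)$.

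**Lemma 3.2.** *Under Assumption 3.1, for $x\in\mathbb R^n$, $v\in M(x)$ and $y\in B$,*
$$\langle v,e_y(x)\rangle\ge|x-y|^2-\kappa\big(r+|y-x^*|\big)\big(1+|x-y|\big).\tag{2}$$

*Proof.* Put $d=|x-y|$ and $\sigma=|y-x^*|$. In case (a), if $|a-x|\le r$, then $v$ differs from $M(a)-M(y)$ by at most $L(r+\sigma)$. Hence
$$\langle v,\eta(a,y)\rangle\ge\theta|a-y|^2-L\tau(r+\sigma)|a-y|\ge\theta(d^2-2rd)-L\tau(r+\sigma)(1+d).$$
Averaging with the weights $\chi_a(x)$ gives (2). In case (b),
$$\langle v,\eta(x,y)\rangle\ge\langle v,\eta(x,x^*)\rangle-\tau\sigma|v|\ge\theta(d^2-2\sigma d)-2L\tau\sigma(1+d),$$
which also gives (2). □

**Lemma 3.3.** *Suppose Assumption 3.1 holds.*

(i) *For each nonempty finite $Y\subset B$ there is $x\in\mathbb R^n$ such that $0\in\operatorname{conv}\{e_y(x):y\in S\}$ for every large $S\subseteq Y$.*

(ii) *For $y,y'\in B$ there is $x\in\mathbb R^n$ with $e_y(x)+e_{y'}(x)=0$.*

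*Proof.* The growth bound gives $|M^{-1}(v)|\to\infty$ as $|v|\to\infty$. By (2), there is $W>0$ such that $\langle v,e_y(M^{-1}v)\rangle>0$ whenever $|v|=W$ and $y\in B$. Apply Lemma 2.3 on $K=WB$ to the continuous maps $v\mapsto e_y(M^{-1}v)$, obtaining $v\in K$ and $z$. If $|v|=W$, then $\langle z,v\rangle>0$, contrary to $\langle z,0-v\rangle\ge0$. Thus $v$ is interior and $z=0$. Now $x=M^{-1}v$ proves (i). For (ii), apply the same argument to the single field $e_y+e_{y'}$. □

The operator is used here only to prove existence. The conditions on $x$ involve only the known fields $e_y$, so such points can be selected without queries.

**Algorithm 3.4.** Start with an $r$-net $Y$ of $B$ having at most $(3/r)^n$ elements.

*Step 1.* While $Y\neq\emptyset$, choose $x$ as in Lemma 3.3(i), obtain $v\in M(x)$, and delete all $y\in Y$ with $\langle v,e_y(x)\rangle\le0$.

*Step 2.* Let $A$ consist of the projections onto $B$ of the points queried in Step 1. While $A$ contains $y,y'$ with $|y-y'|>\varepsilon/2$, choose $x$ as in Lemma 3.3(ii) and obtain $v\in M(x)$. Delete each $a\in\{y,y'\}$ that violates
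$$\langle v,e_a(x)\rangle\ge|x-a|^2-2\kappa\rho(1+|x-a|).\tag{3}$$

*Step 3.* Return any point of $A$.

**Theorem 3.5.** *Under Assumption 3.1, Algorithm 3.4 returns a point within distance $\varepsilon$ of $x^*$ after at most*
$$2n(n+1)\log(3/r)+2=O\big(n^2\log(\kappa/\varepsilon)\big)$$
*queries.*

*Proof.* We use the following fact: if $d\ge0$ and $d^2\le t(1+d)$ with $t\le1/2$, then $d\le1$, and hence $d\le\sqrt{2t}$.

In Step 1 the surviving points cannot form a large set, since their vectors $e_y(x)$ lie in an open half-space that misses the origin. Each query therefore removes at least a fraction $1/(n+1)$ of $Y$. Thus Step 1 makes at most $n(n+1)\log(3/r)+1$ queries.

Take a net point $y$ with $|y-x^*|\le r$, and let $x$ be the query at which it is deleted. By (2), $|x-y|\le2\sqrt{\kappa r}=2\rho/3$. Hence $|x-x^*|\le\rho$, and $A$ initially contains a point within $\rho$ of $x^*$. By (2), that point never violates (3).

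Suppose both $y$ and $y'$ satisfied (3) in some round of Step 2. Adding the inequalities and putting $d=\max\{|x-y|,|x-y'|\}$ gives $d^2\le4\kappa\rho(1+d)$. Then $d\le\varepsilon/4$, a contradiction. So every round deletes a point, and Step 2 makes no more queries than Step 1. The output is within $\varepsilon/2+\rho\le\varepsilon$ of $x^*$. □

**Theorem 3.6.** *Let $\|\cdot\|$ be any norm on $\mathbb R^n$, let $K$ be a nonempty compact convex subset of its unit ball, and let $0<\varepsilon<1$. For every nonexpansive $T:K\to K$, a point $x\in K$ with $\|x-Tx\|\le\varepsilon$ can be found with at most $n(n+1)\log(96/\varepsilon^2)+1$ queries.*

*Proof.* Fix $x_0\in K$ and let $x^*$ be the fixed point of $T'=(1-\varepsilon/4)T+(\varepsilon/4)x_0$. Put $r'=\varepsilon^2/32$, and start with an $r'$-net $Y$ of $K$ having at most $(3/r')^n$ elements.

Apply Lemma 2.3 with $\Gamma_y=\partial\|\cdot-y\|$, and query the resulting point $x$. Keep only those $y$ for which $\|T'x-y\|<\|x-y\|$. For each such $y$, every $g\in\Gamma_y(x)$ satisfies $\langle g,T'x-x\rangle<0$. Since $\langle z,T'x-x\rangle\ge0$, the retained set is not large. Repeating this empties $Y$ within the stated number of queries.

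When a point $y$ with $\|y-x^*\|\le r'$ is deleted, we have
$$\|x-x^*\|-r'\le(1-\varepsilon/4)\|x-x^*\|+r'.$$
Thus $\|x-T'x\|\le2\|x-x^*\|\le\varepsilon/2$, and so $\|x-Tx\|\le\varepsilon$. Return the query with the least residual. □

## 4. Lower Bounds for Contractions and Variational-Like Inclusions

The hard map has one shared block $p$ and a chain of small blocks $z_1,\dots,z_D$. Block $s$ carries a secret index $j_s\in\{1,\dots,m\}$. This index affects an answer only if the query guesses it in $z_s$, or if a projection onto a simplex selects coordinate $j_s$ of $p$. Passing one link shifts the offsets in that projection by fresh random amounts, so the search starts again.

Throughout this section, $n$ exceeds a sufficiently large absolute constant. Put
$$m=\lfloor n/2\rfloor,\qquad b=\lfloor400\log m\rfloor+1,\qquad D=\lfloor m/b\rfloor,$$
$$\lambda=\frac1{14D},\qquad\gamma=m^{-14},\qquad\beta=m^{-18},\qquad\delta=m^{-20}.$$
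Then $14D\le m$, and consequently
$$\lambda\beta\ge m^{-19}\ge52\delta.\tag{4}$$

**Lemma 4.1.** *There are unit vectors $u_1,\dots,u_m\in\mathbb R^b$ and nonempty finite sets $\Omega_1,\dots,\Omega_m$ of linear functionals on $\mathbb R^b$, each functional of Euclidean norm at most $5/2$, with the following properties.*

(i) *If $\omega\in\Omega_j$, then $\omega(u_j)=1$ and $|\omega(u_i)|\le3/4$ for $i\ne j$.*

(ii) *Put $g_j(z)=\min_{\omega\in\Omega_j}\omega(z)$. For each $z$, at most two indices $j$ satisfy $g_j(z)>0$.*

*Proof.* Choose the $u_j$ independently and uniformly from $\{\pm b^{-1/2}\}^b$. By Hoeffding's inequality, the probability that $|\langle u_i,u_j\rangle|>1/10$ for some $i\ne j$ is at most $m^2e^{-b/200}<1$. Fix a choice for which this does not happen.

For distinct $j,k,l$ put $w_{jkl}=u_j-(u_k+u_l)/2$. Then $|w_{jkl}|\le2$, $\langle w_{jkl},u_j\rangle\ge0.9$, and $|\langle w_{jkl},u_i\rangle|\le0.65$ for $i\ne j$. Let $\Omega_j$ consist of all the functionals $\langle w_{jkl},\cdot\rangle/\langle w_{jkl},u_j\rangle$. This gives the norm bound and (i). The identity $w_{jkl}+w_{klj}+w_{ljk}=0$ gives (ii). □

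Let $X$ be the space of all $x=(z_1,\dots,z_D,p)$ with $z_s\in\mathbb R^b$, $p\in\mathbb R^m$ and $\sum_ip_i=0$. Its dimension is at most $n$. Define
$$\|x\|=\max\Big\{|p|,\ \ \tfrac12\max_s|z_s|,\ \ \max_{s,j}\ \max_{\omega\in\Omega_j}|\omega(z_s)+\lambda p_j|\Big\}.\tag{5}$$
This norm is fixed and known to the algorithm. Lipschitz constants of maps on $X$ refer to it.

The hidden data are indices $j_2,\dots,j_D\in\{1,\dots,m\}$ and vectors $\xi_2,\dots,\xi_D\in[0,\infty)^m$. We set $j_1=1$. For $x\in X$ define
$$G_1=1,\qquad G_{s+1}=\min\{G_s-6\lambda,\ (1-4\lambda)g_{j_s}(z_s)\}-\lambda,\tag{6}$$
$$a_s=m\min\{1,(1+G_s/\lambda)_+\},\qquad c_i=\gamma\sum_{s=2}^D\min\{a_s,\xi_{s,i}\}.\tag{7}$$
Note that $a_s=0$ if $G_s\le-\lambda$, and $a_s=m$ if $G_s\ge0$. With $\Pi$ as in Lemma 2.4 for $w=m\beta$, put
$$q=\Pi(p-c),\qquad p'=p+\beta\mathbf 1-q,\qquad\psi_s=\big(\min\{G_s,\ g_{j_s}(z_s)+\lambda q_{j_s}\}\big)_+.\tag{8}$$
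The entries of $p'$ sum to zero, so we may define $V:X\to X$ by
$$V(x)=(\psi_1u_{j_1},\dots,\psi_Du_{j_D},\,p').$$

**Proposition 4.2.** *For every choice of the hidden data, $V$ is $\sqrt{1+\delta}$-Lipschitz.*

*Proof.* By (5), each $p_j$ is $1$-Lipschitz. So is
$$\varphi_s=g_{j_s}(z_s)+\lambda p_{j_s},$$
being a minimum of functionals that occur in (5). Thus $g_{j_s}(z_s)$ is $(1+\lambda)$-Lipschitz, and by induction each $G_s$ is $(1-3\lambda)$-Lipschitz.

It follows that $c$, as a map into Euclidean space, has Lipschitz constant at most $\gamma Dm^{3/2}/\lambda\le m^{-10}=\sqrt\delta$. By Lemma 2.4(ii), $p'$ is $\sqrt{1+\delta}$-Lipschitz as a map into Euclidean space. This handles the first term of (5), and shows that each $p'_j$ is $2$-Lipschitz.

Since $q_j=p_j+\beta-p'_j$, formula (8) gives
$$\psi_s+\lambda p'_{j_s}=\max\Big\{\lambda p'_{j_s},\ \min\{G_s+\lambda p'_{j_s},\ \varphi_s+\lambda\beta\}\Big\}.\tag{9}$$
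All three functions on the right are $1$-Lipschitz. Hence the left side is $1$-Lipschitz and $\psi_s$ is $(1+2\lambda)$-Lipschitz. This handles the second term of (5).

For the third term we must consider $\omega(u_{j_s})\psi_s+\lambda p'_j$ with $\omega\in\Omega_j$. If $j=j_s$, this is the function in (9). Otherwise its Lipschitz constant is at most $\frac34(1+2\lambda)+2\lambda\le1$. □

Identity (9) is the purpose of the terms $\lambda p_j$ in the norm: the dependence on $q_{j_s}$ cancels exactly for the functionals that have no room to spare.

Let $\Phi$ be the map of Lemma 2.5. At $x=0$ we have $G_s\le-\lambda$ for $s\ge2$, $c=0$ and $q=\beta\mathbf 1$. Therefore
$$o:=V(0)=(\lambda\beta u_1,0,\dots,0)$$
does not depend on the hidden data, and $\|o\|\le1$. Define
$$S(x)=V(\Phi(x+o))-o .$$

**Proposition 4.3.** *The map $S$ is a $(1-\delta/2)$-contraction, and $S(x)=0$ for $\|x\|\ge2/\delta$. There is a point $y$, with $\|y\|\le3$, such that whenever $\|x-y\|\le\delta$:*

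(i) *$S(x)=y$;*

(ii) *the blocks $z_s$ of $\Phi(x+o)$ satisfy $g_{j_s}(z_s)>0$ for every $s$.*

*Proof.* The first assertion follows from $(1-\delta)\sqrt{1+\delta}\le1-\delta/2$. The second holds because $\Phi$ vanishes outside the ball of radius $1/\delta$.

Put $t_s=1-7\lambda(s-1)\in[1/2,1]$ and $\bar c_i=\gamma\sum_{s\ge2}\min\{m,\xi_{s,i}\}$. Let $\bar p$ be obtained from $\bar c$ by subtracting its mean from every entry, and set
$$\bar x=(t_1u_{j_1},\dots,t_Du_{j_D},\bar p).$$
Then $|\bar p|\le1$ and $\|\bar x\|\le2$.

We claim that $V(x)=\bar x$ whenever $\|x-\bar x\|\le\lambda\beta/4$. Since $g_{j_s}(t_su_{j_s})=t_s$, such a point satisfies
$$g_{j_s}(z_s)\ge t_s-\lambda\beta/2>0.\tag{10}$$
Hence $(1-4\lambda)g_{j_s}(z_s)\ge t_s-6\lambda$, and (6) gives $G_s=t_s$ by induction. So $a_s=m$ and $c=\bar c$. The vector $\beta\mathbf 1+p-\bar p$ has entries at least $3\beta/4$, has sum $m\beta$, and differs from $p-\bar c$ by a multiple of $\mathbf 1$. It therefore equals $q$, which gives $p'=\bar p$. Finally, (10) gives $g_{j_s}(z_s)+\lambda q_{j_s}>t_s$, so $\psi_s=t_s$. This proves the claim.

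Set $y=\bar x-o$. If $\|x-y\|\le\delta$, then $\|x+o\|\le3$, so $\Phi$ moves $x+o$ by at most $12\delta$. By (4), $\|\Phi(x+o)-\bar x\|\le13\delta\le\lambda\beta/4$. The claim and (10) now give (i) and (ii). □

We next nest $\nu\ge1$ such maps. Let $S_1,\dots,S_\nu$ be built from separate hidden data, and let $y_1,\dots,y_\nu$ be their points from Proposition 4.3. Put $\alpha=\delta^2/4$ and define
$$U_{\nu+1}=0,\qquad U_k(x)=S_k(x)+\alpha\,U_{k+1}\Big(\frac{x-y_k}{\alpha}\Big).\tag{11}$$

**Lemma 4.4.** *Each $U_k$ is a $(1-\delta/2)$-contraction that vanishes for $\|x\|\ge2/\delta$. The fixed points $f_k$ of the maps $U_k$ satisfy $f_k=y_k+\alpha f_{k+1}$ and $\|f_k\|\le4$.*

*Proof.* We use downward induction. The second term in (11) vanishes when $\|x-y_k\|\ge2\alpha/\delta=\delta/2$. The first is constant when $\|x-y_k\|\le\delta$. Thus $U_k$ is locally $(1-\delta/2)$-Lipschitz, hence globally so, and it vanishes for $\|x\|\ge2/\delta$. Since $\alpha\|f_{k+1}\|\le\delta$, the point $y_k+\alpha f_{k+1}$ is fixed by $U_k$. Its norm is at most $4$. □

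Now choose all hidden data independently. Each index is uniform on $\{1,\dots,m\}$, and each $\xi_{s,i}$ is exponential with mean one.

**Proposition 4.5.** *Let $J=\nu(D-1)$. Suppose an algorithm makes at most $Q<\lfloor m/12\rfloor J/4$ queries to the random map $U_1$. Then its output $\hat x$ satisfies $\|\hat x-f_1\|\le\alpha^\nu$ with probability at most $e^{-J/8}$.*

*Proof.* By conditioning on its internal randomness, we may assume the algorithm is deterministic. We let it query its output repeatedly after it finishes, and we extend it arbitrarily to impossible sequences of answers.

We answer queries in $J$ stages $(k,s)$, where $1\le k\le\nu$ and $2\le s\le D$, taken in lexicographic order. The data of stage $(k,s)$ are the index $j_s$ and the vector $\xi_s$ of $S_k$. By the construction below, everything that happens before a stage depends only on the data of earlier stages. Fix a stage, condition on those earlier data, and write $j=j_s$ and $\xi=\xi_s$.

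For a query $x$, put $x^{(1)}=x$ and $x^{(h+1)}=(x^{(h)}-y_h)/\alpha$. Then
$$U_1(x)=\sum_{h<k}\alpha^{h-1}S_h(x^{(h)})+\alpha^{k-1}S_k(x^{(k)})+\alpha^kU_{k+1}(x^{(k+1)}).\tag{12}$$
Write $\Phi(x^{(k)}+o)=(z_1,\dots,z_D,p)$, and evaluate (6)–(8) at this point with the data of $S_k$. The first sum in (12), this point, and $G_t,a_t$ for $t\le s$ are determined by $x$ and the earlier data. So are the numbers
$$\pi_i=\frac{p_i}{\gamma}-\sum_{2\le t<s}\min\{a_t,\xi_{t,i}\}.$$

*The simulated run.* We continue the algorithm for $\lfloor m/12\rfloor$ steps with the following answers. At step $l$, let $i_l$ maximize $\pi_i-\xi_i$ over $i\notin\{i_1,\dots,i_{l-1}\}$, and put $I_l=\{i_1,\dots,i_l\}$. The maximizer is almost surely unique. Compute (12) with these changes:

* replace $\xi_i$ by $+\infty$ for $i\notin I_l$;
* put $a_t=0$ for $t>s$, and $\psi_t=0$ for $t\ge s$;
* omit the last term of (12).

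The first $l$ answers depend only on the record $(i_1,\xi_{i_1},\dots,i_l,\xi_{i_l})$. In particular, the simulated run is independent of $j$.

Call step $l$ *spoiled* if at least one of the following holds:

1. $j\in I_l$ or $g_j(z_s)>0$;
2. $\pi_i-\xi_i>\pi_{i_l}-\xi_{i_l}-m^{-3}$ for some $i\notin I_l$;
3. $\max_i\xi_i>m$.

*An unspoiled step gives the true answer.* Since $g_j(z_s)\le0$, Proposition 4.3(ii) gives $\|x^{(k)}-y_k\|>\delta$. So the last term of (12) vanishes. Also $G_t\le-\lambda$ for $t>s$ by (6), whence $a_t=\psi_t=0$ for these $t$. Consequently
$$p_i-c_i=\gamma\max\{\pi_i-a_s,\ \pi_i-\xi_i\}.$$
Let $\ell$ be the threshold in Lemma 2.4(i) for this vector. As $m\beta=\gamma m^{-3}$, for $i\notin I_l$ we have
$$\gamma(\pi_i-\xi_i)\le\gamma(\pi_{i_l}-\xi_{i_l})-m\beta\le\ell.\tag{13}$$
Thus $q_i=(\gamma(\pi_i-a_s)-\ell)_+$ for $i\notin I_l$. Replacing these $\xi_i$ by $+\infty$ therefore changes neither $\ell$ nor $q$. It follows that $p'$ and the $\psi_t$ with $t<s$ are computed correctly.

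It remains to check that $\psi_s=0$. This is clear if $G_s\le0$. If $G_s>0$, then $a_s=m\ge\xi_j$. Since $j\notin I_l$, (13) gives $q_j=0$, and again $\psi_s=0$.

*With probability at least $1/2$, no step is spoiled.* By Lemma 4.1(ii), at most $3\lfloor m/12\rfloor$ values of $j$ cause event 1 during the simulated run. By independence, its total probability is at most $1/4$.

For event 2, condition on the record through step $l$. The record constrains each $\xi_i$ with $i\notin I_l$ only by lower bounds that are determined by the record. These variables are therefore independent shifted exponentials, with densities at most one. By maximality of $i_l$, event 2 requires one of them to lie in a specified interval of length $m^{-3}$. Summing over $i$ and $l$ gives probability at most $1/m$.

Event 3 has probability at most $me^{-m}$. The three bounds sum to less than $1/2$.

*Conclusion.* In each stage we give the simulated answers until the first spoiled step, or until $\lfloor m/12\rfloor$ answers have been given. A spoiled query is passed, unanswered, to the next stage. All answers given are true, so we are following the actual run on $U_1$.

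Conditionally on the earlier data, each stage gives $\lfloor m/12\rfloor$ answers with probability at least $1/2$. The number of stages that do so stochastically dominates a binomial variable with parameters $J$ and $1/2$. By Hoeffding's inequality, more than $Q$ queries are answered with probability at least $1-e^{-J/8}$. In that event, $\hat x$ is answered at an unspoiled step.

On the other hand, if $\|\hat x-f_1\|\le\alpha^\nu$, then for every $k\le\nu$,
$$\|\hat x^{(k)}-y_k\|\le\alpha^{1-k}\|\hat x-f_1\|+\alpha\|f_{k+1}\|\le5\alpha\le\delta .$$
By Proposition 4.3(ii), such a query is spoiled in every stage. This proves the proposition. □

**Theorem 4.6.** *There are absolute constants $c_0>0$ and $n_0$ such that, for each $n\ge n_0$, some norm on $\mathbb R^n$ has the following property. Let $0<\varepsilon\le n^{-100}$. Consider the $(1-n^{-20})$-contractions $T:\mathbb R^n\to\mathbb R^n$ that map the unit ball into itself. Every randomized algorithm that finds a point with $\|x-Tx\|\le\varepsilon$ for all these maps requires at least*
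$$c_0\,\frac{n^2\log(1/\varepsilon)}{\log^2n}\tag{14}$$
*queries.*

*Proof.* Take
$$\nu=\Big\lfloor\frac{\log(1/\varepsilon)}{40\log n}\Big\rfloor-1\ \ge\ \frac{\log(1/\varepsilon)}{120\log n}.$$
Since $\alpha\ge8n^{-40}$, we have $8\varepsilon\le\alpha^{\nu+1}$. Put $R=16/\delta$ and $T(x)=U_1(Rx)/R$. This is a contraction with factor $1-\delta/2\le1-n^{-20}$. It preserves the unit ball, because for $\|x\|\le R$,
$$\|U_1(x)\|\le4+(1-\delta/2)(R+4)\le R .$$
If $\|x-Tx\|\le\varepsilon$, then
$$\|Rx-f_1\|\le2R\varepsilon/\delta=8\varepsilon/\alpha\le\alpha^\nu.\tag{15}$$
By Proposition 4.5, an algorithm making fewer than $\lfloor m/12\rfloor\nu(D-1)/4$ queries succeeds on the random instance with probability less than $1/2$. It therefore does so on some fixed instance. This number of queries has the order (14).

If $\dim X<n$, add a Euclidean summand, take the maximum of the two norms, and put $T(x,x')=(Tx,0)$. This changes none of the estimates. □

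**Theorem 4.7.** *For each sufficiently large $n$, there are constants $L,\tau,\theta$ with $L\tau/\theta\le n^{42}$ and a kernel $\eta(x,y)=h(x-y)$, with $h$ odd and $\tau$-Lipschitz, having the following property. Consider the $L$-Lipschitz, $\theta$-strongly $\eta$-monotone, general $(I,\eta)$-monotone maps $M:\mathbb R^n\to\mathbb R^n$ with a zero in $B$. For $0<\varepsilon\le n^{-100}$, every randomized algorithm that approximates this zero within Euclidean distance $\varepsilon$ for all these maps requires at least the number of queries in (14).*

*Proof.* Use the norm and the maps $T$ from the preceding proof, with orthonormal coordinates for the underlying Euclidean structure. By (5),
$$n^{-1/2}|x|\le\|x\|\le3|x|.$$
Put $\mu=\delta/36$, and let $h$ be the gradient of the Moreau envelope
$$x\longmapsto\min_{x'}\Big\{\tfrac12\|x'\|^2+\tfrac1{2\mu}|x-x'|^2\Big\}.$$
Then $h$ is odd and $(1/\mu)$-Lipschitz. The minimizer $x'$ satisfies $x=x'+\mu h(x)$ and $h(x)\in\partial(\frac12\|\cdot\|^2)(x')$. Thus $h(x)$ has dual norm $\|x'\|$ and Euclidean norm at most $3\|x'\|$. It follows that
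$$\langle x,h(x)\rangle\ge\|x'\|^2,\qquad\|x\|\le(1+\delta/4)\|x'\|.$$
If $\|w\|\le(1-\delta/2)\|x\|$, we obtain
$$\langle x-w,h(x)\rangle\ge\big[1-(1-\delta/2)(1+\delta/4)\big]\|x'\|^2\ge\frac{\delta}{8n}|x|^2 .$$
Hence every $M=I-T$ is $\theta$-strongly $\eta$-monotone with $\theta=\delta/(8n)$. We may take $L=6\sqrt n$ and $\tau=36/\delta$, and then $L\tau/\theta\le n^{42}$.

The map $I+tM=(1+t)I-tT$ is onto by the contraction principle. The zero of $M$ has norm at most $4/R$, so it lies in $B$. A point within Euclidean distance $\varepsilon$ of this zero is within distance $3\varepsilon$ in the norm (5), and so satisfies the bound in (15). Proposition 4.5 completes the proof. □

The problems in Theorem 4.7 satisfy both alternatives of Assumption 3.1. Combining the upper and lower bounds gives the following.

**Corollary 4.8.** *Let $n$ be sufficiently large and $0<\varepsilon\le n^{-100}$. Each of the following problems has worst-case query complexity between $\Omega(n^2\log(1/\varepsilon)/\log^2n)$ and $O(n^2\log(1/\varepsilon))$, for deterministic and for randomized algorithms.*

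(i) *Finding a point of residual at most $\varepsilon$ for a nonexpansive self-map of the unit ball, with the worst case taken over all norms on $\mathbb R^n$.*

(ii) *Solving (1) to distance $\varepsilon$ under Assumption 3.1, with the worst case taken over all kernels and constants satisfying $L\tau/\theta\le n^{42}$.*

## 5. Remarks on Generalized Monotone Mappings

**Remark 5.1.** Let $H$ be $\eta$-monotone, and let $\widehat M$ be general $(H,\eta)$-monotone and strongly $\eta$-monotone. Evaluating the proximal mapping $(H+t\widehat M)^{-1}$ at $a$ is problem (1) for $M=H+t\widehat M-a$. This operator is onto and strongly $\eta$-monotone. Whenever the remaining conditions of Assumption 3.1 hold, Algorithm 3.4 computes the proximal mapping from evaluations of $H$ and $\widehat M$ alone. No smallness relation between $L$, $\tau$ and $\theta$ is required.

**Remark 5.2.** By [1, Proposition 4.2], a $C_n$-$\eta$-monotone mapping with nonempty values reduces to a strongly $\eta$-monotone operator. Theorem 4.7 shows that the next reduction, to ordinary monotonicity, cannot be efficient in general. Indeed, suppose that the hard problems could be converted into Lipschitz, strongly monotone equations in $O(n)$ variables, with a bounded number of queries per evaluation and only polynomial losses in condition number, radius and accuracy. Cutting planes would then solve them with $O(n\log(1/\varepsilon))$ queries. This contradicts (14) for large $n$.

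**Remark 5.3.** The results have four limitations.

* The lower bound concerns the norm (5) and the kernel derived from it. It does not decide whether the quadratic bound of [10] is optimal for $\ell_1$, or for a fixed $\ell_p$ with $p\ne2,\infty$.
* A factor $\log^2n$ separates the bounds in Corollary 4.8. One logarithm comes from the block size $b$, and the other from the ratio $\alpha$ between consecutive scales.
* The upper bounds use exponentially large nets and do not give polynomial running time.
* The additional set-valued Lipschitz terms of the system in [1] are covered only when the resulting operator satisfies Assumption 3.1. Set-valued contractions raise different complexity questions; see [20].
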